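# Limits of Arbitrary Initialization in Covariance Selection over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

NetGGM (Xia et al., 2025) computes the graphical lasso over a network without enforcing positive definiteness. It converges from any positive definite initialization, provided that the step size is tuned to that initialization. We ask when one step size can serve all initializations, for a symmetric weight matrix $W$ with positive diagonal. If $rW^r$ is entrywise nondecreasing in $r$, every sufficiently small step does. If instead the network is large and a return probability stays well below $1/r$ for long enough, then for suitably uneven sample sizes no small step does: some initialization produces an indefinite iterate. On large grids with lazy product weights, the transition lies between two and three dimensions. On bounded-degree expanders with $m$ agents and weights bounded below, $\Theta(\log m)$ gossip rounds per exchange are necessary and sufficient to remove the failure. Finally, let $\gamma$ be the spectral gap and $a$ a small lower bound on the initial eigenvalues. When self-weights are bounded below and no agent holds more than a constant multiple of the average sample size, the best worst-case step size has order $a^2\gamma/(\log m)^{3/2}$.

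## 1 INTRODUCTION

Covariance selection estimates a sparse precision matrix, most often by the graphical lasso (Friedman et al., 2008). When the samples are spread over a network, each agent maintains its own estimate. Every one of these estimates must stay positive definite, since the likelihood is undefined otherwise.

Xia et al. (2025) proposed NetGGM for this setting. The method combines gradient tracking with soft thresholding, and it omits the positive definiteness constraint so that each update has a closed form. Its guarantee allows any positive definite initialization. The admissible step size, however, is computed from a level set determined by that initialization, and it decreases polynomially with the number of agents.

On a single machine, one can hope to remove the dependence on the initialization. A gradient step of length $\eta$ on $-\log\det$ maps $\Theta$ to $\Theta+\eta\Theta^{-1}\succeq2\sqrt\eta\,I$, however close to singular $\Theta$ is. Over a network, the tracker passes this push to other agents and later subtracts it again. We show that whether the push survives depends on how quickly the network spreads information, and that fast spreading is harmful. Our contributions, all for symmetric weights with positive diagonal, are as follows:

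- We prove that if $rW^r$ is entrywise nondecreasing, one step size gives positive definiteness and linear convergence from every initialization (Theorem 1).
- We prove a partial converse (Theorem 2). Suppose that $r(W^{r+1})_{jj}$ drops by a fixed factor and stays low for long enough, and that some agent is far from $j$. Then, for suitable sample sizes, every small step size fails from some initialization. This locates the transition on grids and determines the order of the number of gossip rounds needed on expanders.
- For self-weights bounded below and local sample sizes at most a constant times the average, we improve the network dependence of the step size from $\gamma^2/\sqrt m$ to $\gamma/(\log m)^{3/2}$ (Theorem 3). We show that this is optimal, together with a quadratic dependence on the smallest initial eigenvalue (Theorem 4).

The negative results use adversarial initializations that differ between agents. Theorems 2 and 4 also give some agents a very small share of the samples. Proposition 1 is an example with equal shares.

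## 2 RELATED WORK

**Positive definiteness of proximal gradient methods.** Rolfs et al. (2012) prove linear convergence in the centralized setting from initializations in a prescribed set. We borrow their use of the map $x\mapsto x+\eta/x$. In the decentralized setting, the explicit conditions of Xia et al. (2025, Theorems 7 and 9) allow an effective step of order at most $a^2\gamma^2/\sqrt m$ when $\gamma\le1/2$, where $a$ is the smallest initial eigenvalue. Their constants depend on the initialization, so our examples do not contradict their theorems.

**Gradient tracking.** NetGGM builds on Di Lorenzo and Scutari (2016) and Sun et al. (2022). For globally smooth losses, Koloskova et al. (2021) obtain rates nearly linear in the inverse spectral gap, and Tian et al. (2026) study exact worst-case rates. Alghunaim et al. (2026) use two agents with an eigenvalue near $-1$ for a stochastic lower bound; the same mode appears in our Proposition 1. Mei and Zhang (2026) treat locally smooth losses by clipping. Our question concerns the worst agent of an unmodified method. Our convergence lemma combines the descent argument of Sun et al. (2022), the regrouping of gradients in Koloskova et al. (2021), and the small-gain method of Nedić et al. (2017).

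**Heat kernels.** On a complete $D$-dimensional manifold of nonnegative Ricci curvature, $t^{D/2}$ times the heat kernel is nondecreasing in $t$ (Li and Yau, 1986). Our sufficient condition is a discrete form of this property with $D=2$. Theorem 3 uses the analyticity sector of Liskevich and Perelmuter (1995) and a Fourier argument from the stability theory of difference schemes (Thomée, 1965).

## 3 PROBLEM FORMULATION

### 3.1 Network Topology

There are $m\ge2$ agents. Distances refer to the graph of the nonzero entries of the weight matrix $W$.

**Assumption 1.** *$W$ is symmetric, nonnegative and doubly stochastic, its graph is connected, and $W_{ii}\ge\kappa>0$ for all $i$.*

Metropolis weights satisfy this assumption. We write
$$J=\tfrac1m\mathbf 1\mathbf 1^\top,\qquad \rho=\|W-J\|_2,\qquad \gamma=1-\rho,\qquad \Lambda=(\log m)^{3/2}/\gamma .$$

Two examples use the graphs of Lubotzky et al. (1988), which we call LPS graphs. For each prime $p\equiv1 \pmod 4$, there are arbitrarily large $(p+1)$-regular graphs with girth at least $\frac23\log_pm$ whose adjacency eigenvalues, other than the simple eigenvalue $p+1$, have modulus at most $2\sqrt p$.

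### 3.2 The Optimization Problem and the Algorithm

Agent $i$ holds $n_i$ samples in $\mathbb R^d$, $d\ge2$, with sample covariance $S_i$. Put $\nu_i=mn_i/\sum_jn_j$ and $S=\frac1m\sum_i\nu_iS_i$. For $\lambda>0$, the goal is the minimizer $\hat\Theta$ over $\Theta\succ0$ of the coercive function
$$U(\Theta)=F(\Theta)+\lambda\|\Theta\|_1,\qquad F(\Theta)=-\log\det\Theta+\langle S,\Theta\rangle .$$
We call $(S_1,\dots,S_m,\lambda)$ the data and measure its size by $M=\max_i\|S_i\|_2+\lambda d$.

Let $P_i^{(k)}=\nu_i(\Theta_i^{(k)})^{-1}$. Given $\tau>0$, $\alpha\in(0,1]$ and $\Theta_i^{(0)}\succ0$, NetGGM sets $Z_i^{(0)}=\nu_iS_i-P_i^{(0)}$ and iterates
$$
\begin{aligned}
\Theta_i^{(k+\frac12)}&=\mathrm{ST}_{\lambda/\tau}\big(\Theta_i^{(k)}-Z_i^{(k)}/\tau\big),&
\tilde\Theta_i^{(k)}&=(1-\alpha)\Theta_i^{(k)}+\alpha\Theta_i^{(k+\frac12)},\\
\Theta^{(k+1)}&=W\tilde\Theta^{(k)},&
Z^{(k+1)}&=W\big(Z^{(k)}+P^{(k)}-P^{(k+1)}\big).
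\end{aligned}\tag{1}
$$
Here $\mathrm{ST}$ is entrywise soft thresholding and $W$ acts on the agent index. The variable $Z$ is $m$ times the tracker of Xia et al. (2025). Their printed algorithm omits the sample weight from the tracker increment, but their analysis uses it, and so do we.

The *effective step* is $\eta=\alpha/\tau$. A run *breaks down* if some $\Theta_i^{(k)}$ has a negative eigenvalue. It *succeeds* if all $\Theta_i^{(k)}$ and $\Theta_i^{(k+1/2)}$ are positive definite and
$$\sum_i\|\Theta_i^{(k)}-\hat\Theta\|_F^2=O\Big(\big(1-\eta/(8\|\hat\Theta\|_2^2)\big)^k\Big)\quad\text{as }k\to\infty,\tag{2}$$
with a constant that may depend on the run.

**Definition 1.** *$W$ is **robust** if, for all sample sizes, there is $\epsilon_0>0$ such that NetGGM with $\alpha=1$ succeeds from every positive definite initialization whenever $\eta M^2\le\epsilon_0$.*

*$W$ is **fragile** if there are sample sizes and $\epsilon_0>0$ such that, for all data and all $(\tau,\alpha)$ with $\eta M^2\le\epsilon_0$, NetGGM breaks down from some positive definite initialization.*

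The two properties exclude each other. On a fragile network, reducing the step size does not help.

## 4 ONE STEP SIZE FOR ALL INITIALIZATIONS

Our analysis rests on the matrices
$$H_r=rW^r-(r-1)W^{r-1},\qquad r\ge1,$$
whose rows and columns sum to one. All proofs are in the supplementary materials.

**Lemma 1.** *Let $\Phi=\Theta^{(0)}+\eta P^{(0)}$ and $(\nu S)_i=\nu_iS_i$. There are symmetric matrices $E_i^{(l)}$ with $\|E_i^{(l)}\|_2\le\lambda d$ such that*
$$\tilde\Theta^{(k)}=W^k\Phi+\eta\sum_{l=1}^kH_{k+1-l}P^{(l)}-\eta(k+1)W^k(\nu S)-\eta\sum_{l=0}^kW^{k-l}E^{(l)}.\tag{3}$$

A negative entry of $H_r$ turns one agent's push away from the boundary of the cone into a later push toward it.

**Robust Networks.** Excluding such entries is enough.

**Theorem 1.** *Under Assumption 1, if $rW^r$ is entrywise nondecreasing in $r$, then $W$ is robust.*

**Fragile Networks.** A sustained violation of this monotonicity at one diagonal entry gives the opposite conclusion.

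**Theorem 2.** *Under Assumption 1, fix an agent $j$ and an integer $R\ge2$, and put $p_r=(W^r)_{jj}$ and $K=10^4R^3$. Suppose that some agent is at distance greater than $K$ from $j$, and that*
$$r\,p_{r+1}\le10^{-4}p_2\qquad\text{for }R\le r\le K.$$
*Then $W$ is fragile.*

The difficulty is that an iterate approaching the boundary may be rescued by its own large gradient. We prevent this by storing a perturbation in the initial matrix of a distant agent. Through a Schur complement, it shifts the iterate of agent $j$ by any chosen amount from any chosen time onward.

**Consequences.** The two theorems meet on grids and on expanders.

**Corollary 1.** *Let $\mathcal L$ be the Laplacian of a path or cycle on $n\ge3$ vertices, and let $W=(I-\mathcal L/4)^{\otimes D}$. If $D\le2$, then $W$ is robust for every $n$. If $D\ge3$, then $W$ is fragile for all sufficiently large $n$.*

Using $t$ gossip rounds in each exchange replaces $W$ by $W^t$.

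**Corollary 2.** *Under Assumption 1, $W^t$ is robust if $t\ge\log(2m)/\gamma$. If all nonzero weights are at least $\kappa$ and $\gamma\ge\gamma_0>0$, then $W^t$ is fragile for $1\le t\le c\log m$, where $c>0$ depends only on $\kappa$ and $\gamma_0$.*

Equal sample sizes and excellent connectivity do not rule out failure either.

**Proposition 1.** *For every $\rho_0>0$, there is a regular graph whose Metropolis matrix has $\rho\le\rho_0$ and is fragile with equal sample sizes.*

## 5 STEP SIZES THAT DEPEND ON THE INITIALIZATION

On a fragile network, small steps must be matched to the initialization. We now determine the worst-case order of this dependence.

**Linear Convergence.** A lower bound on the initial eigenvalues is all that is needed.

**Theorem 3.** *Under Assumption 1, there is $C$ depending only on $\kappa$ with the following property. If $0<a\le1/M$, $\Theta_i^{(0)}\succeq aI$ for all $i$, and*
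$$\tau\ge C\,\nu_{\max}\,\Lambda/a^2,$$
*then NetGGM succeeds for every $\alpha\in(0,1]$. All iterates and proximal outputs are at least $aI/8$.*

**A Matching Lower Bound.** The condition cannot be relaxed by more than a constant factor when $\nu_{\max}$ is bounded.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $A$ be the adjacency matrix of a sufficiently large $6$-regular LPS graph, and let $W=(1-q)I+qA/6$ for any $q\in(0,6/7]$. There are sample sizes with $\nu_{\max}\le3$ and $\epsilon_0>0$ such that, for all data and all $(\tau,\alpha)$ with $\eta M^2\le\epsilon_0$, NetGGM breaks down from an initialization satisfying*
$$aI\preceq\Theta_i^{(0)}\preceq2aI\quad\text{for some $a$ with}\quad c\,\eta\Lambda\le a^2\le M^{-2}.$$

Here $\kappa=1/7$ and $\gamma$ has order $q$, and $q=6/7$ gives the Metropolis weights. Theorem 3 with $\alpha=1$ and Theorem 4 therefore show that the effective step $a^2\gamma/(\log m)^{3/2}$ is optimal jointly in $m$, $\gamma$ and sufficiently small $a$.

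## 6 CONCLUSIONS AND FUTURE WORK

We have shown that NetGGM admits a step size independent of the initialization on lazy one- and two-dimensional product grids. On large higher-dimensional grids and bounded-degree expanders, it need not. We have also found the optimal worst-case step size when this dependence is allowed.

Theorems 1 and 2 do not classify every network. It also remains open whether three-dimensional grids can fail with equal sample sizes, and whether Theorem 3 is sharp when all agents start from the same matrix.

# Supplementary Materials

## A NOTATIONS AND AUXILIARY LEMMAS

A bar denotes the average over agents. For $m\times m$ matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. Positive constants $c,C$ depend only on $\kappa$ unless stated otherwise. Put $T=\lceil\log(4m)/\gamma\rceil$.

Recursion (1) is invariant under *rescaling by $a>0$*:
$$(\Theta,Z,S_i,\lambda,\tau)\mapsto(\Theta/a,\ aZ,\ aS_i,\ a\lambda,\ a^2\tau).$$
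This replaces $\eta$ by $\eta/a^2$ and $M$ by $aM$.

### A.1 Proof of Lemma 1

Soft thresholding moves each entry by at most $\lambda/\tau$. Hence $\tilde\Theta^{(k)}=\Theta^{(k)}-\eta(Z^{(k)}+E^{(k)})$, where the entries of $E_i^{(k)}$ lie in $[-\lambda,\lambda]$. Unrolling (1) gives
$$\tilde\Theta^{(k)}=W^k\Theta^{(0)}-\eta\sum_{l=0}^kW^{k-l}(Z^{(l)}+E^{(l)}),$$
$$Z^{(k)}=W^k(\nu S-P^{(0)})-\sum_{l=1}^kW^{k+1-l}(P^{(l)}-P^{(l-1)}).$$
Substituting the second identity into the first gives $P^{(l)}-P^{(l-1)}$ the coefficient $\eta(k+1-l)W^{k+1-l}$. Summation by parts yields (3). □

We record two consequences. For $k\ge1$,
$$Z^{(k)}=W^k(\nu S)-WP^{(k)}+\sum_{r=1}^{k-1}(I-W)W^rP^{(k-r)}.\tag{4}$$
For $k\ge0$,
$$\bar\Theta^{(k+1)}=\bar\Theta^{(k)}+\eta(\bar P^{(k)}-S-\bar E^{(k)})\succeq\bar\Theta^{(k)}+\eta\bar P^{(k)}-\eta MI.\tag{5}$$

### A.2 Bounds for the worst agent

**Lemma 2.** $\sum_{r\ge0}\|W^r-J\|_\infty\le CT$ *and* $\sum_{r\ge1}r\|(I-W)W^r\|_\infty\le C\Lambda$.

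*Proof.* The sequence $\delta_r=\|W^r-J\|_\infty$ is nonincreasing and submultiplicative, with $\delta_0\le2$ and $\delta_T\le m\rho^T\le1/4$. This gives the first bound. Since
$$(I-W)W^r=(I-W)W^{\lceil r/2\rceil}(W^{\lfloor r/2\rfloor}-J),$$
the second follows once we prove
$$\|(I-W)W^r\|_\infty\le C\sqrt{\log m}/r.\tag{6}$$

By Liskevich and Perelmuter (1995), the symmetric Markov semigroup $e^{-z(I-W)}$ is a contraction on complex $\ell_p$, $2\le p<\infty$, for $|\arg z|\le\arccos(1-2/p)$. This sector contains the disc of radius $t/\sqrt p$ about any $t>0$. Cauchy's estimate with $p=2+\log m$ gives
$$\|(I-W)e^{-t(I-W)}\|_\infty\le m^{1/p}\sqrt p/t\le C\sqrt{\log m}/t.$$

To pass to discrete time, write $W=w(Q)$, where $w(\zeta)=\kappa+(1-\kappa)\zeta$ and $Q$ is stochastic. With $\phi=w\,e^{\kappa(1-w)/2}$, we have $W^r=e^{-\kappa r(I-W)/2}\phi(Q)^r$. It suffices to bound the absolute sum of the Taylor coefficients of $\phi^r$ uniformly in $r$.

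From $|w(e^{\mathrm i\xi})|^2=1-2\kappa(1-\kappa)(1-\cos\xi)$ we get $|\phi(e^{\mathrm i\xi})|\le e^{-c\xi^2}$ on $[-\pi,\pi]$. Let $f(\xi)=e^{-\mathrm i\lfloor r\phi'(1)\rfloor\xi}\phi(e^{\mathrm i\xi})^r$. Then $|f|\le e^{-cr\xi^2}$ and $|f'|\le C(1+r|\xi|)e^{-cr\xi^2}$. By Cauchy–Schwarz and Parseval,
$$\Big(\sum_l|\hat f_l|\Big)^2\le\Big(\sum_l\frac1{r+l^2}\Big)\big(r\|f\|_{L^2}^2+\|f'\|_{L^2}^2\big)\le Cr^{-1/2}\cdot r^{1/2}.$$
This proves (6). □

**Lemma 3.** *Let $\Pi\ge\nu_{\max}M$, and suppose that $\|P_i^{(l)}\|_2\le\Pi$ for all $i$ and $1\le l\le k$. Put $\beta=C\eta\Pi\Lambda$ and $\theta_k=m\rho^k$.*

*(i) If $k\le T$, then $\tilde\Theta_i^{(k)}\succeq(W^k\Phi)_i-\beta I$.*

*(ii) If $k\ge T$, then $\theta_k\le1/4$ and $\pm(\tilde\Theta_i^{(k)}-\bar\Theta^{(k+1)})\preceq\theta_k\bar\Theta^{(k+1)}+\beta I$.*

*Proof.* Since $H_r=W^r-(r-1)(I-W)W^{r-1}$, Lemma 2 gives $\sum_r\|H_r-J\|_\infty\le C\Lambda$. Also $(k+1)\delta_k\le CT\le C\Lambda$. Averaging (3), and subtracting this average from (3), gives
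$$\|\bar\Theta^{(k+1)}-\bar\Phi\|_2\le2\eta\Pi(k+1),$$
$$\big\|\tilde\Theta_i^{(k)}-\bar\Theta^{(k+1)}-((W^k-J)\Phi)_i\big\|_2\le C\eta\Pi\Lambda.$$
These imply (i). The entries of $W^k-J$ have modulus at most $\rho^k$, and every $\Phi_i$ is positive definite. Therefore
$$\pm((W^k-J)\Phi)_i\preceq\theta_k\bar\Phi\preceq\theta_k\bar\Theta^{(k+1)}+2\eta\Pi(k+1)\theta_kI.$$
For $k\ge T$ we have $(k+1)\theta_k\le CT$, which proves (ii). □

### A.3 Linear convergence

**Lemma 4.** *Suppose that a run is well defined and that $\Theta_i^{(k)},\Theta_i^{(k+1/2)}\succeq aI$ for all $i$ and all large $k$. If $L=\nu_{\max}/a^2$ and $\tau\ge CL/\gamma$, then (2) holds.*

*Proof.* Shift time so that the lower bound holds from $k=0$. The maps $g_i(\Theta)=\nu_i(S_i-\Theta^{-1})$ and their average $\nabla F$ are $L$-Lipschitz on $\{\Theta\succeq aI\}$.

Measure stacked matrices by the root mean square of their Frobenius norms. Let $x_k,z_k,s_k$ be the sizes of $(I-J)\Theta^{(k)}$, $(I-J)Z^{(k)}$ and $\tilde\Theta^{(k)}-\Theta^{(k)}$. Put $v_k=\frac1m\sum_iU(\Theta_i^{(k)})-U(\hat\Theta)$. Let $\mu\in[0,L]$ be a strong convexity constant of $F$ on all segments joining an iterate to $\hat\Theta$.

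*Descent.* For one agent, write $\Theta$ for its iterate, $\Theta^+$ for its proximal output, and $\Delta=Z_i^{(k)}-\nabla F(\Theta)$. For $\tau\ge2L$ and any $Y\succ0$, proximal optimality, smoothness, convexity and Young's inequality give
$$U(\Theta^+)\le U(Y)+\tfrac\tau2\|Y-\Theta\|_F^2-\tfrac\tau4\|\Theta^+-\Theta\|_F^2+\tfrac1{2\tau}\|\Delta\|_F^2.$$
Take $Y=\Theta+\frac\mu{2\tau}(\hat\Theta-\Theta)$. By strong convexity, the first two terms total at most $U(\Theta)-\frac\mu{2\tau}(U(\Theta)-U(\hat\Theta))$. Since $\bar Z^{(k)}=\frac1m\sum_ig_i(\Theta_i^{(k)})$, the stacked errors $\Delta$ have size at most $z_k+2Lx_k$. Convexity of $U$ now yields
$$v_{k+1}\le(1-\mu\eta/2)v_k-\frac{s_k^2}{4\eta}+\frac\eta2(z_k+2Lx_k)^2.\tag{7}$$

*Small gain.* Let $\omega=(1-\mu\eta/2)^{-1/2}\le1+\gamma/4$. For a sequence $u$, put $|u|^2=\sum_{k\le K}\omega^{2k}u_k^2$. Below, $O(1)$ means bounded in $K$. Summing (7) with these weights gives
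$$|s|\le O(1)+C\eta(|z|+L|x|).$$
All agents use the same local map, which is $1$-Lipschitz in $\Theta$ and $\eta$-Lipschitz in $Z$. Thus $x_{k+1}\le\rho(x_k+\eta z_k)$, and
$$|x|\le O(1)+2\eta|z|/\gamma.$$

The tracker is linear in the gradients. Split them as $g_i(\Theta_i^{(k)})=g_i(\bar\Theta^{(k)})+D_i^{(k)}$. The first part has increments of size at most $Ls_k$, so it contributes at most $2L|s|/\gamma$ to $|z|$. The second has size at most $Lx_k$. As in (4), it enters through $WD^{(k)}-\sum_r(I-W)W^rD^{(k-r)}$, apart from an initial term whose disagreement decays like $\rho^k$.

Every eigenvalue $w\ne1$ of $W$ satisfies $w\ge2\kappa-1$ and $|w|\le1-\gamma$, so
$$\sum_{r\ge1}(1-w)(|w|\omega)^r\le\frac{2(1-w)}{1-|w|}\le\frac2\kappa.$$
Young's convolution inequality in each eigenspace gives
$$|z|\le O(1)+2L|s|/\gamma+CL|x|.$$
Since $\eta L/\gamma$ is small, the three inequalities bound $|s|,|x|,|z|$ uniformly in $K$. Then (7) gives $v_k=O(\omega^{-2k})$.

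*Conclusion.* With $\mu=0$, this shows that the iterates are bounded, by coercivity. We may then take some $\mu>0$, which gives convergence to $\hat\Theta$. Eventually all iterates are at most $2\|\hat\Theta\|_2I$. Shifting time again and taking $\mu=(2\|\hat\Theta\|_2)^{-2}$ proves (2). □

### A.4 A reduction for the lower bounds

Deleting the last two terms of (3) gives the *reduced recursion* with step $\eta_*$:
$$\Theta^{(k)}=W^k(\Theta^{(0)}+\eta_*P^{(0)})+\eta_*\sum_{l=1}^{k-1}WH_{k-l}P^{(l)},\qquad k\ge1.\tag{8}$$
Here we allow any $\nu_i\ge0$ with average one, and set $P_i=0$ when $\nu_i=0$.

**Lemma 5.** *Suppose that, from a positive definite initialization $\Theta^*$, some iterate of (8) has a negative eigenvalue, and that every matrix inverted in computing it is positive definite. Then there are $\Theta^{**}$ arbitrarily close to $\Theta^*$, sample sizes with weights arbitrarily close to $\nu$, and $\epsilon_0>0$ such that NetGGM breaks down from $\sqrt{\eta/\eta_*}\,\Theta^{**}$ whenever $\eta M^2\le\epsilon_0$. If all $\nu_i=1$, the sample sizes can be equal.*

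*Proof.* Let $K$ be the time of the negative eigenvalue. The determinants of the iterates up to time $K$ are rational functions of the initialization. None vanishes identically, since all these iterates are positive definite when every agent starts from the same large multiple of $I$.

Hence some $\Theta^{**}$ near $\Theta^*$ makes all of them invertible and retains the negative eigenvalue. The first iterate that is not positive definite then has a negative eigenvalue. This persists under small changes of $\nu$ and small additive terms in (8). Choose the new weights positive and rational.

After rescaling by $a=\sqrt{\eta/\eta_*}$, NetGGM obeys (8) up to additive terms of norm at most $\eta_*K\nu_{\max}aM$. These are small when $\eta M^2$ is small. □

## B PROOF OF THEOREM 1

In this proof, constants may depend on $W$ and $\nu$. Rescale so that $\eta=1$. The size of the data becomes $\epsilon=M/\sqrt\tau$, which we may take small. Put $\sigma=\sqrt{\min_i\nu_i}\le1$. Whatever the initialization, $\Phi_i\succeq2\sigma I$.

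We prove by induction that $\tilde\Theta_i^{(k)}\succeq\sigma I$. Assume this before time $k$, so that $\Theta_i^{(l)}\succeq\sigma I$ for $1\le l\le k$. Since every $H_r$ is entrywise nonnegative, (3) gives
$$\tilde\Theta_i^{(k)}\succeq\big(2\sigma-(k+1)\nu_{\max}\epsilon\big)I.\tag{9}$$

For large $k$, apply Lemma 3 with $\Pi=\nu_{\max}/\sigma$, enlarging the constant $\beta$ so that $\beta\ge2$. For $T<l\le k$, part (ii) gives $\Theta_i^{(l)}\preceq2\bar\Theta^{(l)}+\beta I$. Hence $\bar P^{(l)}\succeq(2\bar\Theta^{(l)}+\beta I)^{-1}$.

Let $y_l=\lambda_{\min}(\bar\Theta^{(l)})$. The function $y+1/(2y+\beta)$ is increasing on $[0,\infty)$, so (5) gives
$$y_{l+1}\ge y_l+\frac1{2y_l+\beta}-\epsilon.$$
For any $b>0$ with $\epsilon\le1/(4b+2\beta)$, it follows that $y_{l+1}\ge\min(y_l,b)+1/(4b+2\beta)$. Using Lemma 3(ii) once more,
$$\tilde\Theta_i^{(k)}\succeq(\tfrac34b-\beta)I\qquad\text{if }k\ge T+b(4b+2\beta).\tag{10}$$

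Take $b=2(\beta+\sigma)$. Then (10) closes the induction after a time that depends on neither $\epsilon$ nor the initialization. For small $\epsilon$, (9) closes it before that time.

Now take $b=1/(8\epsilon)$ in (10). For small $\epsilon$, all iterates and proximal outputs are eventually at least $I/(16\epsilon)$, which is $I/(16M)$ in the original units. Lemma 4 applies once $\tau/M^2$ is large enough. □

## C PROOF OF THEOREM 2

Suppose that $W$ is not fragile, and put $\varsigma=10^{-4}$. Use (8) with $\eta_*=1/p_2$. Set $\nu_j=1$, set $\nu_i=0$ for all other agents within distance $K$ of $j$, and share the remaining weight equally among the rest. Up to time $K$, only the inverses of agent $j$ enter its own iterates.

Define
$$a_r=rp_{r+1}/p_2,\qquad h_r=a_r-a_{r-1}=\eta_*(WH_r)_{jj}.$$
The spectral theorem gives $p_r\le p_2$ for $r\ge2$, and $p_1^2\le p_2$. Thus $a_0=0$, $a_1=1$, $0\le a_r\le r$ and $|h_r|\le r$.

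For $u\in(0,\varsigma)$, let $f_k=2p_k/\sqrt{p_2}+u(1-p_k)$. The hypothesis and $\varsigma K=R^3$ imply
$$\sum_{k=1}^Kf_k\le2R+3\varsigma K\le4\varsigma K,\qquad\sum_{r=1}^Ka_r\le R^2+\varsigma K\le2\varsigma K.\tag{11}$$

**Step 1: A delayed shift.** For $\delta\ge0$ and $1\le k_*\le K$, consider the scalar recursion
$$x'_k=f_k+\delta\,\mathbf 1_{k\ge k_*}+\sum_{l=1}^{k-1}h_{k-l}/x'_l.\tag{12}$$
We claim that it cannot be positive up to time $n-1$ and negative at a time $n\le K$.

Choose an agent $i_*$ at distance $k_*$ from $j$. The diagonal of $W$ is positive, so $(W^k)_{ji_*}>0$ exactly when $k\ge k_*$. Let $u_j=\sqrt{\eta_*}$ and $u_i=u$ for $i\ne j$. For $d=2$, initialize
$$\Theta_i^{(0)}=\begin{pmatrix}u_i+\delta&\sqrt\delta B\\ \sqrt\delta B&B^2+\mathbf 1_{i=i_*}B^3\end{pmatrix}\succ0.$$
For $d>2$, append a large multiple of the identity as a separate block.

As $B\to\infty$, $(\Theta_j^{(0)})^{-1}\to e_1e_1^\top/u_j$. Suppose that $(\Theta_j^{(l)})^{-1}\to e_1e_1^\top/x_l'$ for $1\le l<k$. Then (8) gives
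$$\Theta_j^{(k)}=\begin{pmatrix}f_k+\delta+\sum_{l<k}h_{k-l}/x'_l&\sqrt\delta B\\ \sqrt\delta B&B^2+(W^k)_{ji_*}B^3\end{pmatrix}+o(1).$$
The Schur complement of the lower right entry tends to $x_k'$. If $x_k'>0$, the matrix is positive definite for large $B$, and its inverse tends to $e_1e_1^\top/x_k'$. If $x_k'<0$, it is indefinite, and Lemma 5 makes $W$ fragile. This proves the claim.

Let $x_k$ solve (12) with $\delta=0$. Each $x_k$ is a rational function of $u$ that is positive for large $u$. We can therefore choose $u\in(0,\varsigma)$ so that none of $x_1,\dots,x_K$ vanishes. By the claim, all are positive.

**Step 2: Recent gradients cannot be essential.** Define
$$F_{k,n}=f_n+\sum_{l=1}^kh_{n-l}/x_l.$$
For $0\le k<n\le K$ and $r=n-k$, we claim that
$$F_{k,n}\ge-4r(r+1).\tag{13}$$

Suppose not. Choose $\delta\in[0,2r(2r+1)]$ such that $|F_{k,l}+\delta|\ge2r$ for all $k<l\le n$. This is possible because the excluded values have measure at most $4r^2$. Since $F_{k,n}+\delta<-2r$, there is a first $n'\in(k,n]$ with $F_{k,n'}+\delta\le-2r$.

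Run (12) with $k_*=k+1$, so that $x'_l=x_l$ for $l\le k$. If $x'_{k+1},\dots,x'_{l-1}\ge r$, then
$$|x_l'-F_{k,l}-\delta|\le\sum_{i=1}^{r-1}\frac ir\le\frac r2.$$
By induction, $x_l'\ge r$ for $k<l<n'$ and $x_{n'}'<0$. This contradicts Step 1.

**Step 3: The gradients are bounded on average.** Let $K'=K-R$ and $G=\sum_{l=1}^{K'}1/x_l$. Sum (13) over $2\le n\le K$ with $k=\min(n-2,K')$. The gap $n-k$ equals $2$ except for at most $R$ terms, in which it is at most $R$. Hence
$$\sum_{n=2}^Kf_n+\sum_{l=1}^{K'}\frac{a_{K-l}-1}{x_l}\ge-24K-4R^2(R+1).$$
Here $a_{K-l}\le\varsigma$ and $4R^2(R+1)\le6\varsigma K$. With (11), we obtain $G\le25K$.

**Step 4: Contradiction.** Summing the recursion gives
$$\sum_{n=1}^tx_n=\sum_{n=1}^tf_n+\sum_{l=1}^{t-1}a_{t-l}/x_l.$$
Sum this identity over $1\le t\le K'$. By Cauchy–Schwarz, $\sum_{n\le t}x_n\ge t^2/G$, so the left side totals at least
$$K'^3/(3G)\ge K^2/76.$$
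By (11), the right side totals at most
$$4\varsigma K^2+2\varsigma KG\le54\varsigma K^2<K^2/76.$$
This contradiction proves the theorem. □

## D PROOFS OF THE COROLLARIES AND PROPOSITION 1

**Corollary 1.** The walk on $\mathbb Z$ with weights $(\frac14,\frac12,\frac14)$ has kernel $q_r(x)=4^{-r}\binom{2r}{r+x}$. For $|x|<r$,
$$\frac{q_r(x)}{q_{r-1}(x)}=\frac{2r(2r-1)}{4(r^2-x^2)}\ge1-\frac1{2r}.$$
The kernels of the cycle and the path are obtained by summing $q_r$ over translates and reflections. Therefore $W^r\ge(1-\frac1{2r})^DW^{r-1}$ entrywise. For $D\le2$, the factor is at least $1-1/r$, and Theorem 1 applies.

For $D\ge3$, we have $r\,q_{r+1}(0)^D=O(r^{1-D/2})\to0$. Choose $R$ accordingly. For large $n$, a central agent has $p_r=q_r(0)^D$ for all $r\le K+1$, and some agent is farther than $K$ from it. Theorem 2 applies. □

**Corollary 2.** Let $V=W^t$. If $t\ge\log(2m)/\gamma$, the entries of $V^r-J$ have modulus at most $2^{-r}/m$ for $r\ge1$. The entries of $rV^r-(r-1)V^{r-1}$ are then at least
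$$\big(1-r2^{-r}-(r-1)2^{1-r}\big)/m\ge0,$$
and Theorem 1 applies.

For the second statement, $(V^2)_{jj}\ge\kappa^{2t}$ and $(V^{r+1})_{jj}\le\rho^{t(r+1)}+1/m$. Choose $R=R(\kappa,\gamma_0)\ge2$ so that $r\rho^{r+1}/\kappa^2\le10^{-4}/2$ for all $r\ge R$. For $R\le r\le K$,
$$\frac{r(V^{r+1})_{jj}}{(V^2)_{jj}}\le\frac{10^{-4}}2+\frac{K\kappa^{-2t}}m.$$
At most $\kappa^{-Kt}$ agents lie within distance $K$ of $j$ in the graph of $V$. Both hypotheses of Theorem 2 therefore hold when $1\le t\le c\log m$ with $c$ small enough. □

**Proposition 1.** Take a $(p+1)$-regular LPS graph of girth greater than $22$, with adjacency matrix $A$. Its Metropolis matrix is $(I+A)/(p+2)$, so $\rho\le(1+2\sqrt p)/(p+2)$. In (8), take $\eta_*=1$ and all $\nu_i=1$. Initialize agents at even distance from a fixed $j$ with $I$, and the others with $BI$.

One iteration of (1) has range two. For $k\le5$, the iterates within distance $2(5-k)$ of $j$ thus depend only on parity. They follow the two-agent recursion with off-diagonal weight $(p+1)/(p+2)$.

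Let $p\to\infty$, so that this matrix becomes a swap, and then let $B\to\infty$. The inverse of the larger value tends to zero. The smaller value alternates between the two agents. Since $WH_r=rW^{r+1}-(r-1)W^r$, it satisfies
$$x_k=2-\sum_{l=1}^{k-1}\frac{k-l-1}{x_l},\qquad\text{so}\qquad(x_1,\dots,x_5)=\big(2,\ 2,\ \tfrac32,\ \tfrac12,\ -\tfrac76\big).$$
These signs persist for large $B$ and then large $p$. Exchange the roles of the two parities if necessary, so that the negative value occurs at $j$. Lemma 5 finishes the proof. □

## E PROOF OF THEOREM 3

Rescale so that $a=1$ and $M\le1$. With $\Pi=4\nu_{\max}$, the hypothesis makes $\beta\le1/8$ in Lemma 3, and $\eta\le1/2$. We prove by induction that
$$\Theta_i^{(k)}\succeq I/4,\qquad\bar\Theta^{(k)}\succeq I/2.$$
Assume these bounds through time $k$. If $k\le T$, Lemma 3(i) and $\Phi_i\succeq I$ give $\tilde\Theta_i^{(k)}\succeq\frac78I$, which suffices.

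If $k>T$, Lemma 3(ii) at time $k-1$ gives $\Theta_i^{(k)}\preceq\frac54\bar\Theta^{(k)}+\frac18I\preceq2\bar\Theta^{(k)}$. By (5),
$$\bar\Theta^{(k+1)}\succeq\bar\Theta^{(k)}+\tfrac\eta2(\bar\Theta^{(k)})^{-1}-\eta I\succeq I/2,$$
because $x+\eta/(2x)$ is increasing for $x\ge1/2$. Lemma 3(ii) at time $k$ now gives $\tilde\Theta_i^{(k)}\succeq(\frac38-\frac18)I$, which closes the induction.

By (4) and Lemma 2, $\|Z_i^{(k)}\|_2\le C\nu_{\max}\Lambda$. Hence
$$\Theta_i^{(k+1/2)}=\Theta_i^{(k)}-(Z_i^{(k)}+E_i^{(k)})/\tau\succeq I/8.$$
Lemma 4 gives (2). □

## F PROOF OF THEOREM 4

The construction sends a small oscillation through a thin layer of agents that hold data. Their gradients feed the tracker, whose effect accumulates across a wide region holding almost none.

**Construction.** The eigenvalue bound gives $\gamma\ge q(1-\sqrt5/3)\ge q/4$. Fix an agent $j$ and an integer $n$ of order $\log m$ such that the ball of radius $10n$ about $j$ is a tree. Distance in this tree from a fixed leaf, shifted to vanish at $j$, defines a level function $s$. Each interior agent has five neighbors one level higher and one neighbor one level lower.

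For a large absolute constant $g$, set
$$\eta_*=gqn^{-3/2},\qquad\ell=g^{-5/6}n,\qquad K=\lceil2n/q\rceil.$$
Let $\mathcal S$ contain the agents within distance $3n$ of $j$ with $n\le s\le n+\ell$. Let $\mathcal F$ contain those at distance greater than $9n$; it includes at least half of all agents. Set $\nu_i=1$ on $\mathcal S$ and $\nu_i=0$ outside $\mathcal S\cup\mathcal F$. Share the remaining weight equally on $\mathcal F$, so that $\nu_i\le2$.

In this proof, $c$, $C$ and the constants in $O(\cdot)$ are absolute. The term $o(1)$ refers to $n\to\infty$ with $g$ fixed, uniformly in $q$ and in times up to $K$.

Consider (8) with $\Theta_i^{(k)}=x_i^{(k)}I$, and define
$$G_i^{(k)}=\nu_i(1-1/x_i^{(k)}),\qquad B_r=\eta_*r(I-W)W^r,$$
with $G_i=0$ when $\nu_i=0$. We have $WH_r=W^r-r(I-W)W^r$, $\sum_{r<k}WH_r=(k-1)W^k$ and $\eta_*K=o(1)$. As long as the earlier values on $\mathcal S\cup\mathcal F$ are at least $1/2$, it follows that
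$$x^{(k)}=W^kx^{(0)}+\sum_{r=1}^{k-1}B_rG^{(k-r)}+o(1).\tag{14}$$

**Kernel estimates.** Let $X_r$ be the random walk with transition matrix $W$, and let $N_r\sim\mathrm{Bin}(r,q)$ count its moves. Comparing the laws of $N_r$ and $N_{r+1}$ gives
$$((I-W)W^rf)_i=\mathbb E_i[\psi f(X_{r+1})],\qquad\psi=\frac{(r+1)q-N_{r+1}}{(r+1)(1-q)},\qquad\mathbb E\psi^2\le\frac{7q}{r+1}.$$
By Cauchy–Schwarz, for $r<K$,
$$\sum_{i'}|(B_r)_{ii'}f_{i'}|\le C\eta_*\sqrt{qr}\,\big(\mathbb E_i|f(X_{r+1})|^2\big)^{1/2},\qquad\eta_*\sqrt{qr}\le Cg/K.\tag{15}$$

Chebyshev's inequality gives $\Pr(N_K>3n)=O(1/n)$. Outside this event, a walk started within distance $3n$ of $j$ stays within distance $6n$. Its level can therefore be coupled, except with probability $O(1/n)$, to a sum of independent increments of mean $2q/3$ and variance at most $q$.

Let $\mathcal R=\{r:n\le\frac23q(r+1)\le n+\ell\}$. This is a subset of $\{1,\dots,K-1\}$ of size of order $\ell/q$. For all but $O(n^{3/4}/q)$ values of $r$, the number $\frac23q(r+1)$ is at least $n^{3/4}$ away from both endpoints. Chebyshev's inequality then gives
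$$\sum_{r<K}\big(\mathbb E_j|\mathbf 1_{\mathcal S}(X_{r+1})-\mathbf 1_{\mathcal R}(r)|^2\big)^{1/2}=O(Kn^{-1/4}).\tag{16}$$
Similarly, a walk started in $\mathcal S$ lies in $\mathcal S$ at time $r+1$ with probability $o(1)$ when $r\ge3\ell/q$. Combining these facts with (15),
$$\sum_{r<K}\sum_{i'\in\mathcal S}|(B_r)_{ii'}|\le\begin{cases}Cg(\ell/n)^{3/2}+o(1)=Cg^{-1/4}+o(1),&i\in\mathcal S,\\ Cg\,\ell/n+o(1)=Cg^{1/6}+o(1),&i=j.\end{cases}\tag{17}$$
Thus the layer $\mathcal S$ acts only weakly on itself.

**The oscillation.** Let $\chi_i=e^{\mathrm is(i)/\sqrt n}$ within distance $6n$ of $j$, and $\chi_i=0$ elsewhere. Put
$$w=1-q+\tfrac q6\big(5e^{\mathrm i/\sqrt n}+e^{-\mathrm i/\sqrt n}\big).$$
Then $|1-w|\ge cq/\sqrt n$ and $1-q/(2n)\le|w|\le1$, so $|w|^K\ge c$. The coupling and the formula with $\psi$ give
$$(W^k\chi)_i=w^k\chi_i+o(1)\quad(i\in\mathcal S),\qquad(B_r\chi)_j=\eta_*r(1-w)w^r+o(1)/K.$$
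By (15) and (16),
$$\Xi:=\sum_{r=1}^{K-1}w^{K-r}\big(B_r(\mathbf 1_{\mathcal S}\chi)\big)_j=\eta_*(1-w)w^K\sum_{r\in\mathcal R}r+o(1).$$
Consequently $|\Xi|\ge cg\ell/n=cg^{1/6}$. Choose $\zeta$ with $|\zeta|=1$ and $\zeta\Xi=-|\Xi|$. For a constant $\theta\in(0,1/4]$, initialize
$$x^{(0)}=1+\theta\,\mathrm{Re}(\zeta\chi).$$

**The nonlinear run.** We prove by induction that $|x_i^{(k)}-1|\le2\theta$ on $\mathcal S\cup\mathcal F$ for $k\le K$. Under this bound, $|G_i^{(k)}|\le4|x_i^{(k)}-1|$.

A walk from $\mathcal F$ comes within distance $6n$ of $j$ by time $K$ with probability $O(1/n)$. Put $e_k=\max_{i\in\mathcal F}|x_i^{(k)}-1|$. Then (14) and (15) give
$$e_k\le o(1)+\frac{Cg}K\sum_{l<k}e_l.$$
Grönwall's inequality yields $e_k=o(1)$. Hence $\mathcal F$ contributes $o(1)$ to (14) at every agent.

On $\mathcal S$, (14) and (17) give
$$x_i^{(k)}=1+\theta\,\mathrm{Re}(\zeta w^k\chi_i)+O(\theta g^{-1/4})+o(1).$$
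This closes the induction for large $g$ and $n$. It also shows that, on $\mathcal S$,
$$G_i^{(k)}=\theta\,\mathrm{Re}(\zeta w^k\chi_i)+O(\theta g^{-1/4}+\theta^2)+o(1).$$
Substituting this into (14) at agent $j$ and using (17),
$$x_j^{(K)}\le1+\theta-\theta g^{1/6}\big(c-Cg^{-1/4}-C\theta\big)+o(1).$$
Choose $\theta$ small, then $g$ large, and then $n$ large. The right side is negative.

Lemma 5 now applies. We may take $\nu_{\max}\le3$ and $0.7I\preceq\Theta_i^{**}\preceq1.4I$. With $a=0.7\sqrt{\eta/\eta_*}$, the bound $q\le4\gamma$ gives $a^2\ge c\eta\Lambda$. Decreasing $\epsilon_0$ if necessary ensures $aM\le1$. □
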